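# Budgeted Multi-armed Bandits with an Uncertain Number of Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted bandit with $L$ plays per round, the best $L$ arms maximize the ratio of total expected reward to total expected cost. These sets are not nested in $L$. We ask how much a player loses if she ranks the arms for $L$ plays and the top $n\neq L$ arms are pulled instead. We construct one ranking that is optimal for $L$ plays and keeps at least $8/9$ of the optimal ratio for all $n>L$ simultaneously, whatever the rewards and costs. With $d$ plays fewer than planned, it keeps at least $1/(d+1)$. The first bound is best possible for every $L\ge2$, and the second whenever at least two plays remain. For unknown distributions, we give a policy with logarithmic regret against these fractions when the number of plays changes adversarially. Against larger fractions, every policy has linear regret. We also treat two special cases: (1) the plain greedy algorithm for the best weighted average of $n$ items has approximation ratio exactly $8/9$; (2) rules that rank arms by an individual index have no constant guarantee, and we determine their best guarantee in terms of the spread of the costs.

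## 1 Introduction

In the multi-armed bandit (MAB) problem with multiple plays [Anantharam *et al.*, 1987], a player pulls $L$ of $K$ arms per round. Sorting the arms by expected reward gives the best choice for every $L$ at once. The same order remains best when the number of plays is random, as in [Lesage-Landry and Taylor, 2018].

In budgeted MABs, pulls have costs and play ends when the money is spent [Tran-Thanh *et al.*, 2012; Ding *et al.*, 2013]. [Xia *et al.*, 2016] combined the two models into the *multiple-play budgeted MAB* (MP-BMAB). They showed that the player should seek the $L$ arms with the largest ratio of summed expected rewards to summed expected costs, and that their MRCB policy has logarithmic regret. Later work considered adversarial outcomes [Zhou and Tomlin, 2018], several resources [Sankararaman and Slivkins, 2018], and matroid constraints [Perrault *et al.*, 2019]. In all of these models, the player controls exactly which arms are pulled.

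Suppose that she controls only their order. For example, an advertiser plans for $L$ keywords and submits a ranked list, but the platform decides how far down the list to go. Sorting is no longer enough. Take four arms whose expected (reward, cost) pairs are proportional to
$$(1,0),\qquad(0,1-\eta),\qquad(1,2),\qquad(1,2),$$
where $\eta>0$ is small. The best pair consists of the first two arms. The best triple omits the second arm and has ratio $3/4$, while a triple containing the best pair has ratio about $2/3$. One extra play therefore costs the player one ninth of her return. One might expect such losses to compound as more plays are added. We prove that they do not: this example is the worst case.

The static problem is that of choosing a subset of maximum weighted average. [Eppstein and Hirschberg, 1997] solved it in linear time for a given size, and [Kane and Kane, 2006] pointed out that the solutions for different sizes need not be nested. The closest work to ours is [Lozovskiy, 2015], which studied greedy selection from the empty set. It showed that the greedy ratios are monotone, that greedy is exact for two items, and that, apart from a degenerate case, the greedy set shares an item with the optimal set. It left bounding the error as future work.

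General results on greedy and nested solutions do not supply such a bound. Those of [Bernstein *et al.*, 2022; Bienkowski *et al.*, 2026] require an objective that increases with the set. [Han *et al.*, 2020] obtained the factor $1-1/e$ for ratios that are monotone and submodular. They also showed that a ratio like ours is not submodular once three items have distinct individual ratios.

Our contributions fall into three parts.

**Policy Design:** We place the optimal $L$ arms first, and order the arms inside and outside this set greedily. The resulting ranking keeps $8/9$ of the optimum for every larger number of plays, and $1/(d+1)$ with $d$ plays fewer (Theorem 1). This is our main result. Theorem 2 gives matching examples, so extra plays are much less harmful than missing ones.

**Theoretical Analysis:** Applied to confidence bounds, the ranking has logarithmic regret against these fractions (Theorem 3). The fractions are thresholds for sublinear regret, even for randomized policies that know the distributions (Theorem 4).

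**Special Cases:** For $L=1$ we obtain a universal ranking, which also settles the question left by Lozovskiy (Corollary 5). We then find the exact worst case of the best index rule (Theorem 6).

## 2 The Problem

There are $K$ arms. At round $t$, arm $i\in[K]$ has a reward $r_i(t)$ and a cost $c_i(t)$, both in $[0,1]$. The pairs $(r_i(t),c_i(t))$ are independent over arms and rounds and identically distributed over rounds, with means $\mu_i^r,\mu_i^c\in(0,1)$. For a vector $x$ and a set $I$, write $x(I)=\sum_{i\in I}x_i$. Define
$$\varrho(I)=\frac{\mu^r(I)}{\mu^c(I)},\qquad \varrho_n^*=\max_{|I|=n}\varrho(I).$$

The player has a budget $B$ and a *planned* number of plays $L$. At round $t$ she submits a ranking of the arms. The environment then chooses $n_t$ from a set $\mathcal N\subseteq[K]$. Its choice may depend on the past and on the ranking, but not on current or future outcomes. The set $I_t$ of the top $n_t$ arms is pulled, and the player observes the reward and cost of each of these arms. Let $B_t$ be the budget left after round $t$. The game stops once $B_t<0$.

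A *profile* $\alpha:[K]\to[0,1]$ specifies the fraction of $\varrho_n^*$ that the player should earn per unit of money in rounds with $n$ plays. In the manner of approximation regret [Chen *et al.*, 2013], define
$$\mathrm{Regret}_\alpha=\mathbb E\sum_{t\ge1}\sum_{i\in I_t}\big[\alpha(n_t)\varrho^*_{n_t}c_i(t)-r_i(t)\big]\,\mathbb I\{B_t\ge0\}.\tag{1}$$
This benchmark values money at the best rate of the round in which it is spent. It does not involve saving for more favorable future values of $n_t$.

When $n_t\equiv L$, the optimal expected reward $R^*$ satisfies $|R^*-B\varrho_L^*|\le L\varrho_L^*$ [Xia *et al.*, 2016, Lemma 1]. If also $\alpha(L)=1$, then (1) is within $2L\varrho_L^*$ of the usual MP-BMAB regret. We therefore require $\alpha(L)=1$ and ask how large the other entries can be. We will attain the profile
$$\alpha_L(n)=\begin{cases}1,& n\in\{1,L\},\\ 1/(L-n+1),&1<n<L,\\ 8/9,& n>L.\end{cases}\tag{2}$$

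## 3 Pulling Policy

We first construct the ranking from known means, and then replace the means by confidence bounds.

### 3.1 A Ranking for Known Distributions

Let $a_i>0$ and $b_i\ge0$ stand for the reward and cost of arm $i$. We work with the *price* $p(I)=b(I)/a(I)$, the reciprocal of the ratio. Let $p_n^*=\min_{|I|=n}p(I)$.

> **Algorithm 1: Anchored Greedy Ranking $\mathcal G(a,b,L)$**
>
> 1. Find a set $I_*$ of $L$ arms with price $p_L^*$, called the *anchor*. Set $P_0=\emptyset$.
> 2. For $k=1,\dots,K$:
>    - The candidates are $I_*\setminus P_{k-1}$ if $k\le L$, and $[K]\setminus P_{k-1}$ otherwise.
>    - Give rank $k$ to a candidate $i$ minimizing $p(P_{k-1}\cup\{i\})$, and set $P_k=P_{k-1}\cup\{i\}$.

Ties are broken arbitrarily. With the method of [Eppstein and Hirschberg, 1997] in Step 1, the algorithm uses $O(K^2)$ arithmetic operations.

**Theorem 1** *For every $a$, $b$ and $L$, the output of Algorithm 1 satisfies $\alpha_L(n)\,p(P_n)\le p_n^*$ for all $n\in[K]$. In particular, the prefixes of $\mathcal G(\mu^r,\mu^c,L)$ satisfy $\varrho(P_n)\ge\alpha_L(n)\varrho_n^*$.*

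*Proof outline:* The main case is $n>L$. The complete proof is in Appendix A.

∘ *Step 1: Find a monotone quantity.* View $(a(P_k),b(P_k))$ as a path in the plane. After the anchor, each step sweeps at least as much area about the origin as the step before it.

∘ *Step 2: Bound the needed savings from below.* Suppose that some $n$-set has price below $u=\frac89p(P_n)$. We show that it must save a definite amount by exchanging arms chosen before the greedy price reached $u$.

∘ *Step 3: Bound the available savings from above.* By Step 1, the savings from all these arms together are at most a single integral over $[0,u]$. This is why the losses do not compound. Comparing the two bounds forces a square to be negative. $\square$

**Theorem 2** *Let $L\ge2$, $2\le n\le 2L-1$, $n\ne L$, and $\gamma>\alpha_L(n)$. There is a bandit with a unique best $L$-set $I_*$ such that $\varrho(I)<\gamma\varrho_n^*$ for every $n$-set $I$ that contains $I_*$ or is contained in it.*

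The proof is in Appendix B. Thus one ranking attains the best possible guarantee at all $n<2L$ simultaneously. For each $L\ge2$, the largest constant valid for all $n>L$ is exactly $8/9$.

### 3.2 Ranked Ratio Confidence Bound Policy

Let $T_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds, and let $\hat\mu_i^r(t)$ and $\hat\mu_i^c(t)$ be its empirical means. We use truncated bounds of the kind used by MRCB. With $\mathcal E_{i,t}=\sqrt{2\ln t/T_i(t-1)}$, set
$$\tilde\mu_i^r(t)=\min\{\hat\mu_i^r(t-1)+\mathcal E_{i,t},1\},\qquad \tilde\mu_i^c(t)=\max\{\hat\mu_i^c(t-1)-\mathcal E_{i,t},0\}.$$
An arm that has never been pulled has $\mathcal E_{i,t}=\infty$, $\tilde\mu_i^r(t)=1$ and $\tilde\mu_i^c(t)=0$.

> **Algorithm 2: Ranked Ratio Confidence Bound (RRCB)**
>
> For $t=1,2,\dots$, until the budget is exhausted:
> 1. Submit the ranking $\mathcal G(\tilde\mu^r(t),\tilde\mu^c(t),L)$.
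> 2. Update the statistics of the pulled arms.

The policy needs neither $B$ nor $\mathcal N$.

## 4 Theoretical Analysis

Let $\bar\varrho=\max_{n\in\mathcal N}\varrho_n^*$ and $\mathcal T=(B+K)/\min_i\mu_i^c$. For a given profile $\alpha$, define the gaps
$$\Delta(I)=\alpha(|I|)\varrho^*_{|I|}\mu^c(I)-\mu^r(I),$$
$$\delta_i=\min\{\Delta(I)/|I| : i\in I,\ |I|\in\mathcal N,\ \Delta(I)>0\},$$
with $\min\emptyset=\infty$.

**Theorem 3** *For $\alpha=\alpha_L$ and every environment, the regret of RRCB is at most*
$$\min\Big\{64(1+\bar\varrho)^2\sum_{i=1}^K\frac{\ln\mathcal T}{\delta_i},\ \ 4(1+\bar\varrho)\sqrt{2K\mathcal T\ln\mathcal T}\Big\}+3K^2(1+\bar\varrho).$$

If the number of plays always equals the planned one, this is an $O(\ln B)$ bound on the usual regret. Protection against other values of $n_t$ therefore does not change the order of the regret in $B$.

*Proof outline:* Theorem 1 covers all prefixes, so the ranking is optimistic whichever $n_t$ the environment chooses. Hence $\Delta(I_t)$ is at most a sum of confidence widths of the pulled arms. The rest is standard, and we sum the widths by the reverse amortization argument of [Wang and Chen, 2017]. Details are in Appendix C. $\square$

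**Theorem 4** *Let $L\ge2$, $2\le n\le2L-1$ and $n\ne L$. Let $\alpha$ be a profile with $\alpha(L)=1$ and $\alpha(n)>\alpha_L(n)$. There are a bandit and an i.i.d. sequence $n_t\in\{L,n\}$ for which every policy has $\mathrm{Regret}_\alpha=\Omega(B)$. This includes randomized policies that know all the distributions.*

The proof, also in Appendix C, uses the bandit of Theorem 2 and makes the unplanned number of plays rare.

## 5 Special Cases

We consider a player who has no planned number of plays, and a player who evaluates each arm separately. Both proofs are in Appendix D.

### 5.1 A Universal Ranking

For $L=1$, Algorithm 1 is the plain greedy algorithm of [Lozovskiy, 2015].

**Corollary 5** *The plain greedy ranking satisfies $\varrho(P_n)\ge\frac89\varrho_n^*$ for all $n$, and this constant is tight for it. For every $\gamma>\sqrt2-\frac12\approx0.914$, some bandit has no ranking with $\varrho(P_n)\ge\gamma\varrho_n^*$ for all $n$.*

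### 5.2 Index Rules

An *index rule* pulls the $L$ arms with the largest values of a function $\psi(\mu_i^r,\mu_i^c)$, breaking ties by label. [Xia *et al.*, 2016] call the choice $\psi=\mu_i^r/\mu_i^c$ *Scheme T*, and found in simulations that it does worse than optimizing the set jointly. We quantify the loss and show that no other index has a better worst case.

**Theorem 6** *Let $L\ge2$ and $\lambda\in(0,1]$. On bandits with $\min_i\mu_i^c\ge\lambda\max_i\mu_i^c$, Scheme T attains a ratio of at least*
$$\frac{L\lambda}{L-1+\lambda}\,\varrho_L^*.$$
*No index rule guarantees a larger fraction on this class, even if $\psi$ depends on $L$ and $\lambda$.*

The fraction tends to zero with $\lambda$. So a ranking that is good for every number of plays always exists, but it cannot in general be found by scoring the arms separately.

## 6 Conclusion and Future Work

The optimal sets of an MP-BMAB are not nested, but any one of them can be extended to all larger sizes with a loss of at most one ninth. Shrinking it by a single arm can lose one half. Both constants are exact, and both can be attained with logarithmic regret.

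Two questions remain open. (1) Without an anchor, we have only placed the best guarantee of a deterministic ranking between $8/9$ and $\sqrt2-1/2$. (2) For $n\ge2L$, we have not determined which improvements of individual entries of (2) can hold simultaneously.

## References

[Anantharam *et al.*, 1987] V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control*, 1987.

[Bernstein *et al.*, 2022] A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 2022.

[Bienkowski *et al.*, 2026] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.

[Chen *et al.*, 2013] W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. In *ICML*, 2013.

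[Ding *et al.*, 2013] W. Ding, T. Qin, X.-D. Zhang, and T.-Y. Liu. Multi-armed bandit with budget constraint and variable costs. In *AAAI*, 2013.

[Dinkelbach, 1967] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.

[Eppstein and Hirschberg, 1997] D. Eppstein and D. S. Hirschberg. Choosing subsets with maximum weighted average. *Journal of Algorithms*, 1997.

[Han *et al.*, 2020] S. Han, A. Gómez, and O. A. Prokopyev. Fractional 0-1 programming and submodularity. arXiv:2012.07235, 2020.

[Kane and Kane, 2006] D. M. Kane and J. M. Kane. Dropping lowest grades. *Mathematics Magazine*, 2006.

[Lesage-Landry and Taylor, 2018] A. Lesage-Landry and J. A. Taylor. The multi-armed bandit with stochastic plays. *IEEE Transactions on Automatic Control*, 2018.

[Lozovskiy, 2015] A. Lozovskiy. A greedy algorithm for the minimization of a ratio of same-index element sums from two positive arrays. arXiv:1509.05831, 2015.

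[Perrault *et al.*, 2019] P. Perrault, V. Perchet, and M. Valko. Exploiting structure of uncertainty for efficient matroid semi-bandits. In *ICML*, 2019.

[Sankararaman and Slivkins, 2018] K. A. Sankararaman and A. Slivkins. Combinatorial semi-bandits with knapsacks. In *AISTATS*, 2018.

[Tran-Thanh *et al.*, 2012] L. Tran-Thanh, A. Chapman, A. Rogers, and N. R. Jennings. Knapsack based optimal policies for budget-limited multi-armed bandits. In *AAAI*, 2012.

[Wang and Chen, 2017] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NIPS*, 2017.

[Xia *et al.*, 2016] Y. Xia, T. Qin, W. Ma, N. Yu, and T.-Y. Liu. Budgeted multi-armed bandits with multiple plays. In *IJCAI*, 2016.

[Zhou and Tomlin, 2018] D. P. Zhou and C. J. Tomlin. Budget-constrained multi-armed bandits with multiple plays. In *AAAI*, 2018.

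## Appendix

We use the usual linearization of a ratio [Dinkelbach, 1967; Eppstein and Hirschberg, 1997]. Arm $i$ is represented by the line $g_i(x)=b_i-xa_i$, and a nonempty set $I$ by
$$g_I(x)=\sum_{i\in I}g_i(x)=a(I)\,(p(I)-x).$$
Some arm of $I$ has $g_i(p(I))\ge0$, and deleting it does not increase the price. Hence $p_n^*$ is nondecreasing in $n$. We also use the following identity for an affine function $\ell$ that is positive on $[y,z]$:
$$\int_y^z\frac{dx}{\ell(x)^2}=\frac{z-y}{\ell(y)\ell(z)}.\tag{3}$$

## A Proof of Theorem 1

Label the arms by rank, so that $P_k=[k]$. For $k\ge L$, let $A_k=a(P_k)$ and $v_k=p(P_k)$. Define
$$m_L=\max_{i\le L}g_i(v_L),\qquad m_k=g_k(v_k)\ \ (k>L),\qquad C_k=A_km_k.$$
For $k>L$, $C_k$ is twice the swept area mentioned in the outline.

### A.1 Properties of the Greedy Steps

**Lemma 7** *The following hold.*

*(a) For $k\ge L$, we have $m_k\ge0$, and $g_j(v_k)\ge m_k$ for all $j>k$.*

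*(b) The sequences $v_k$ and $C_k$ are nondecreasing.*

*(c) If $k>L$ and $m_k>0$, then $v_{k-1}<v_k$ and $C_k\int_{v_{k-1}}^{v_k}g_k(x)^{-2}dx=1$.*

*Proof.* In $P_k$, replace the arm that defines $m_k$ by an arm $j>k$. The new set has price at least $v_k$, by optimality of the anchor if $k=L$ and by the greedy choice otherwise. Its line has value $g_j(v_k)-m_k$ at $v_k$, so this value is nonnegative. Also $m_L\ge0$, because $g_{P_L}(v_L)=0$.

For $k>L$ we have $g_k(x)=A_k(v_k-x)-A_{k-1}(v_{k-1}-x)$. Therefore
$$g_k(v_{k-1})=A_k(v_k-v_{k-1}),\qquad m_k=A_{k-1}(v_k-v_{k-1}).\tag{4}$$
Since $g_k(v_{k-1})\ge m_{k-1}$, induction gives $v_k\ge v_{k-1}$ and $m_k\ge0$. By (4), $C_k=A_{k-1}g_k(v_{k-1})\ge C_{k-1}$. Part (c) follows from (3) and (4). $\square$

### A.2 More Plays than Planned

Fix $n>L$, and put $v=v_n$ and $u=8v/9$. Suppose for a contradiction that $p_n^*<u$. Then $0\le v_L<u<v$.

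Let $S$ be an optimal $n$-set. Since $S\ne P_n$, some arm lies outside $P_n$. Choose $j>n$ minimizing $g_j(u)$, and put $\theta=g_j(u)$. Then $\theta>g_j(v)\ge0$. Pairing the arms of $S\setminus P_n$ with those of $P_n\setminus S$ gives
$$\sum_{i\le n}\min\{g_i(u),\theta\}\le g_S(u)<0.\tag{5}$$
Let $q$ be the last index with $v_q<u$, so that $L\le q<n$. Define the savings
$$X=\sum_{i\le q}(g_i(u)-\theta)^+.$$
We derive incompatible lower and upper bounds on $X$.

**(S1) A comparison line.** Let
$$\sigma=\max\Big\{0,\ \max_{L\le k\le q}\frac{m_k-\theta}{u-v_k}\Big\},\qquad h(x)=\theta+\sigma(u-x).$$
By Lemma 7(a), $m_k\le g_j(v_k)=\theta+a_j(u-v_k)$ for $L\le k\le n$. Hence $\sigma\le a_j$, and so $g_j\le h$ on $[u,\infty)$. Using this for $k>q$, and the definition of $\sigma$ for $k\le q$, we obtain
$$m_k\le h(v_k)\qquad(L\le k\le n).\tag{6}$$

We next claim that
$$a_k\ge\sigma\quad\text{and}\quad g_k(v)\le h(v)\qquad(q<k\le n).\tag{7}$$
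The first inequality is trivial if $\sigma=0$. Otherwise $h(v_e)=m_e$ for some $e$ with $L\le e\le q$. Then $g_k-h$ is nonnegative at $v_e$ by Lemma 7(a), and nonpositive at $v_k>v_e$ by (6). So $a_k\ge\sigma$. In both cases $g_k-h$ is nonincreasing, and the second inequality follows from (6) and $v_k\le v$.

Put $D=A_qh(v_q)>0$. By (6) and Lemma 7(b),
$$C_k\le D\qquad(L\le k\le q).\tag{8}$$

**(S2) A lower bound on $X$.** Since $g_{P_n}(v)=0$, (7) gives
$$0<A_q(v-v_q)=\sum_{k=q+1}^ng_k(v)\le(n-q)h(v).\tag{9}$$
In particular, $h(v)>0$.

For $q<k\le n$, let $\bar g_k$ be whichever of the lines $g_k$ and $h$ is smaller at $u$. Let $G=g_{P_q}+\sum_{k=q+1}^n\bar g_k$. By (7), $G(v)\ge g_{P_n}(v)=0$. By (7) and (9), the slope of $G$ satisfies
$$-G'\ge A_q+(n-q)\sigma\ge A_q\,\frac{h(v)+\sigma(v-v_q)}{h(v)}=\frac D{h(v)}.$$
The left side of (5) equals $G(u)-X$. Hence $X>G(u)\ge D(v-u)/h(v)$.

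Write $h_0=h(0)=\theta+\sigma u$. Since $v-u=u/8$, we have $h(v)=(9\theta-h_0)/8$. Thus $9\theta-h_0>0$ and
$$\frac XD>\frac{u}{9\theta-h_0}.\tag{10}$$

**(S3) Bounding $X$ by an integral.** We represent the whole anchor by the constant function $f_L\equiv m_L$ and the interval $J_L=(0,v_L]$. For $L<k\le q$, put $f_k=g_k$ and $J_k=(v_{k-1},v_k]$. Call $k\in\{L,\dots,q\}$ *active* if $f_k(u)>\theta$.

Let $k$ be active. Then $m_k=f_k(v_k)>\theta>0$, so $J_k$ is nonempty. For $k>L$ this is Lemma 7(c), and for $k=L$ it holds because $v_L=0$ would force $m_L=0$. Moreover, the affine function $f_k-h$ is nonpositive at $v_k$ and positive at $u>v_k$. Hence
$$\theta<f_k\le h\quad\text{on }[0,v_k].\tag{11}$$

We claim that
$$X\le\sum_{k\text{ active}}C_k\int_{J_k}\frac{f_k(u)-\theta}{f_k(x)^2}\,dx.\tag{12}$$
An arm $k>L$ contributes to $X$ only if it is active. Its contribution then equals its term in (12), by Lemma 7(c).

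An arm $i\le L$ has $g_i(u)\le\min\{m_L,b_i\}$. It contributes nothing unless $L$ is active, in which case $(g_i(u)-\theta)^+\le b_i(1-\theta/m_L)$. Summing over $i\le L$ gives $A_Lv_L(1-\theta/m_L)$, which is the term $k=L$. This proves (12).

Now join the active lines into one function $f$ on $(0,u]$. Set $f(x)=f_k(x)$ for the first active $k$ with $x\le v_k$, and set $f(x)=h(x)$ if there is no such $k$. This function has the following properties.

- It equals $f_k$ on $J_k$ for each active $k$, and $\theta\le f\le h$ by (11).
- It has finitely many affine pieces, each nonincreasing.
- All its jumps are upward. At a breakpoint $v_k$ its value is $m_k$. Its right limit is either $h(v_k)$ or $g_{k'}(v_k)$ for some $k'>k$, and both are at least $m_k$.
- The quantity $f(x)+(u-x)f'(x)-\theta$ equals $f_k(u)-\theta>0$ on the piece given by $f_k$. It is zero on the piece given by $h$.

Let $\phi=1/f$. Then (8) and (12) give
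$$\frac XD\le\int_0^u\frac{f+(u-x)f'-\theta}{f^2}\,dx=\int_0^u\big[\phi-(u-x)\phi'-\theta\phi^2\big]dx.\tag{13}$$
Derivatives are taken within the pieces. There $\phi'\ge0$, and all jumps of $\phi$ are downward.

**(S4) An upper bound on $X$.** Put $s=uh_0/(h_0+\theta)\in(0,u)$. Define
$$w(x)=\begin{cases}x(u-s)/s,&0\le x\le s,\\ u-x,&s\le x\le u.\end{cases}$$
Then $0\le w(x)\le u-x$ and $w(0)=w(u)=0$. Integrating by parts on each piece, and using the sign of the jumps of $\phi$, we get
$$-\int_0^u(u-x)\phi'\,dx\le-\int_0^uw\phi'\,dx\le\int_0^uw'\phi\,dx.$$
Substituting this into (13) gives
$$\frac XD\le\int_0^s\Big(\frac us\phi-\theta\phi^2\Big)dx-\theta\int_s^u\phi^2dx.$$
The first integrand is at most $u^2/(4\theta s^2)$. In the second integral we use $\phi\ge1/h$, the identity (3), and $h(u)=\theta$. Since $h(s)=2h_0\theta/(h_0+\theta)$, we find
$$\frac XD\le\frac{u^2}{4\theta s}-\frac{u-s}{h(s)}=\frac{u(h_0+\theta)}{4h_0\theta}-\frac u{2h_0}=\frac{u(h_0-\theta)}{4h_0\theta}.\tag{14}$$

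Together, (10) and (14) imply $4h_0\theta<(h_0-\theta)(9\theta-h_0)$, that is,
$$(h_0-3\theta)^2<0.$$
This contradiction proves $\frac89p(P_n)\le p_n^*$. $\square$

### A.3 Fewer Plays than Planned

The case $n=L$ holds by construction. The first $L$ steps are a run of Algorithm 1 on the arm set $I_*$ with an anchor of size one. By Lemma 7(b) and Appendix A.2, for $n\le L$ we have
$$p(P_n)\le v_L\qquad\text{and}\qquad p(P_n)\le\tfrac98\min\{p(S):S\subseteq I_*,\ |S|=n\}.\tag{15}$$
By Lemma 7(a), each arm outside $I_*$ has individual price at least $v_L$. So $P_1$ is an optimal singleton.

Let $1<n<L$ and $d=L-n$, and let $S$ be an optimal $n$-set. If $S\subseteq I_*$, then (15) suffices, because $9/8\le d+1$.

Otherwise put $Q=S\cap I_*$ and $k=|S\setminus I_*|\ge1$, with the convention $g_\emptyset=0$. The set $I_*\setminus Q$ has $d+k$ arms, so
$$-g_Q(v_L)=g_{I_*\setminus Q}(v_L)\le(d+k)m_L.$$
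By Lemma 7(a),
$$g_S(v_L)\ge g_Q(v_L)+km_L\ge\frac d{d+k}\,g_Q(v_L)\ge-\frac d{d+k}\,v_L\,a(S).$$
Hence $p_n^*=p(S)\ge\frac k{d+k}v_L\ge p(P_n)/(d+1)$. $\square$

## B Proof of Theorem 2

We describe arms by pairs $(a_i,b_i)$, allowing one zero entry and entries above one. A set with zero reward has price $+\infty$. To obtain a bandit, add a small $\epsilon>0$ to every entry and divide all entries by a large constant. For small $\epsilon$, this preserves all the strict comparisons between prices used below.

*Case $n=L+d$ with $1\le d\le L-1$.* Take

- $L-d$ free arms $(d/(L-d),\,0)$,
- $d$ light arms $(0,\,1-\eta)$,
- $2d$ heavy arms $(1,\,2)$.

At $x=1-\eta$, the free lines are negative, the light lines equal $1-\eta$, and the heavy lines equal $1+\eta$. The free and light arms thus have the $L$ strictly lowest values, and these values sum to zero. So they form the unique best $L$-set.

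Every superset of size $n$ adds $d$ heavy arms and has price $(3-\eta)/2$. The free and heavy arms form an $n$-set of price $4/3$. The fraction retained is at most $8/(9-3\eta)$, which is below $\gamma$ for small $\eta$.

*Case $n=L-d\ge2$ with $d\ge1$.* Take

- $n-1$ free arms $(1/(n-1),\,0)$,
- one light arm $(0,\,1+\eta)$,
- $d+1$ heavy arms $(M,\,1+(d+1)M)$.

At $x=d+1$, the free lines are negative, the heavy lines equal $1$, and the light line equals $1+\eta$. The free and heavy lines sum to zero, so these arms form the unique best $L$-set.

Each of its subsets of size $n$ contains a heavy arm, and therefore has price at least $(1+(d+1)M)/(1+M)$. The free arms and the light arm form an $n$-set of price $1+\eta$. The resulting upper bound on the fraction retained tends to $1/(d+1)$ as $M\to\infty$ and $\eta\to0$. $\square$

## C Regret Analysis

Let $\tau$ be the first round with $B_\tau<0$, and let $N=\sum_{t\le\tau}n_t$. The set $I_t$ and the event $\{t\le\tau\}$ are determined before the outcomes of round $t$ are drawn. The total cost through round $\tau$ is at most $B+K$. Taking expectations gives $\mathbb E\tau\le\mathbb EN\le\mathcal T$.

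The sum in (1) omits round $\tau$, whose term lies in $[-K,K\bar\varrho]$. Hence, for every profile and every policy,
$$-K\bar\varrho\le\mathrm{Regret}_\alpha-\mathbb E\sum_{t\le\tau}\Delta(I_t)\le K.\tag{16}$$

### C.1 Proof of Theorem 3

Call round $t$ *good* if both empirical means of every previously pulled arm $i$ are within $\mathcal E_{i,t}$ of the true means. By Hoeffding's inequality and a union bound over sample sizes, round $t$ is played and is not good with probability at most $4K(t-1)t^{-4}$. These probabilities sum to less than $K$. Since $\Delta(I_t)\le K\bar\varrho$, such rounds contribute at most $K^2\bar\varrho$.

In a good round, the optimal price of an $n_t$-set under $(\tilde\mu^r,\tilde\mu^c)$ is at most $1/\varrho^*_{n_t}$. All entries of $\tilde\mu^r$ are positive, so Theorem 1 gives
$$\alpha_L(n_t)\varrho^*_{n_t}\sum_{i\in I_t}\tilde\mu_i^c(t)\le\sum_{i\in I_t}\tilde\mu_i^r(t).$$
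Each confidence bound is within $\min\{2\mathcal E_{i,t},1\}$ of the corresponding mean. Therefore
$$\Delta(I_t)\le\sum_{i\in I_t}z_{i,t},\qquad z_{i,t}=(1+\bar\varrho)\min\{2\mathcal E_{i,t},1\}.\tag{17}$$
Put $\Gamma=2(1+\bar\varrho)\sqrt{2\ln\tau}$. At the first pull of an arm, $z_{i,t}=1+\bar\varrho$. If $t\le\tau$ and $T_i(t-1)=j\ge1$, then $z_{i,t}\le\Gamma/\sqrt j$.

*The square-root bound.* Summing (17) over good rounds gives at most $K(1+\bar\varrho)+2\Gamma\sqrt{KN}$. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\sqrt{N\ln\tau}\le\sqrt{\mathcal T\ln\mathcal T}$.

*The logarithmic bound.* In a good round with $\Delta(I_t)>0$, (17) implies
$$\Delta(I_t)\le\sum_{i\in I_t}\Big(2z_{i,t}-\frac{\Delta(I_t)}{n_t}\Big)\le\sum_{i\in I_t}2z_{i,t}\,\mathbb I\{2z_{i,t}>\delta_i\}.$$
After the first pull of arm $i$, the indicator requires $j<4\Gamma^2/\delta_i^2$. The total contribution of arm $i$ is thus at most $2(1+\bar\varrho)+8\Gamma^2/\delta_i$. By Jensen's inequality, $\mathbb E[8\Gamma^2]\le64(1+\bar\varrho)^2\ln\mathcal T$.

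In both cases the remaining terms, including the one from (16), sum to at most $K+K^2\bar\varrho+2K(1+\bar\varrho)\le3K^2(1+\bar\varrho)$. $\square$

### C.2 Proof of Theorem 4

Use the bandit of Theorem 2 with $\gamma=\alpha(n)$. Independently of the past and of the ranking, let $n_t=n$ with probability $\xi$, and $n_t=L$ otherwise. A ranking with prefixes $P_L$ and $P_n$ has expected gap
$$(1-\xi)\Delta(P_L)+\xi\Delta(P_n).$$
If $P_L=I_*$, then $\Delta(P_L)=0$, and $\Delta(P_n)>0$ by Theorem 2. If $P_L\ne I_*$, then $\Delta(P_L)>0$.

There are finitely many rankings. So for a small fixed $\xi>0$, every ranking has expected gap at least some $\epsilon_0>0$. Since $\tau\ge B/K$, (16) gives $\mathrm{Regret}_\alpha\ge\epsilon_0B/K-K\bar\varrho$. $\square$

## D Proofs for the Special Cases

### D.1 Proof of Corollary 5

The guarantee is Theorem 1 with $L=1$. For tightness, take the first example of Appendix B with $L=2$ and $d=1$. Plain greedy chooses the free arm and then the light arm. Its fraction at $n=3$ tends to $8/9$ as $\eta\to0$.

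For the last claim, put $c=1+\sqrt2$, so that $1+c=\sqrt2\,c$. Take the arms $(1,0)$ and $(0,1)$, and two copies of $(c/2,c)$.

The first two arms have price $1$, and every other pair has price at least $2c/(2+c)$. A ranking that starts with the first two arms has price $2(1+c)/(2+c)$ at $n=3$, whereas $p_3^*\le2c/(1+c)=\sqrt2$. So at $n=2$ or at $n=3$, every ranking retains at most
$$\frac{2+c}{2c}=\sqrt2-\frac12.$$
Perturbing the arms as in Appendix B completes the proof. $\square$

### D.2 Proof of Theorem 6

*The guarantee.* Let $a=\mu^r$, and let $b$ be $\mu^c$ rescaled so that its entries lie in $[\lambda,1]$. Let $P$ be the set chosen by Scheme T, and let $S$ be any $L$-set. With $U_y=\{i:a_i/b_i>y\}$, every nonempty set $I$ satisfies
$$\frac{a(I)}{b(I)}=\int_0^\infty\frac{b(I\cap U_y)}{b(I)}\,dy.$$
It suffices to compare the integrands for $P$ and $S$.

If $|U_y|\ge L$, then $P\subseteq U_y$ and the integrand for $P$ is $1$. Otherwise $U_y\subset P$. Let $k=|S\cap U_y|$ and $z=b(S\cap U_y)\ge k\lambda$. We may assume $k\ge1$. The integrand for $P$ is at least $z/(z+L-k)$, and the integrand for $S$ is at most $z/(z+(L-k)\lambda)$. Their quotient is at least
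$$\frac{z+(L-k)\lambda}{z+L-k}\ge\frac{L\lambda}{k\lambda+L-k}\ge\frac{L\lambda}{L-1+\lambda}.$$

*Optimality.* Consider three types of arms, with mean pairs
$$Y_1=\tfrac12(\eta^2,\lambda),\qquad Y_2=\tfrac12(\eta,1),\qquad Y_3=\tfrac12(1,\lambda).$$
If $\psi(Y_1)\ge\psi(Y_2)$, take $L$ arms of each of the first two types, labeled so that ties favor $Y_1$. The rule selects only type $Y_1$ and retains a fraction of at most $\eta/\lambda$.

If $\psi(Y_1)<\psi(Y_2)$, add one arm of type $Y_3$ to this bandit. The rule selects no arm of type $Y_1$, so its ratio is at most $(1+L\eta)/(L-1+\lambda)$. The arm of type $Y_3$ together with $L-1$ arms of type $Y_1$ has ratio at least $1/(L\lambda)$.

Letting $\eta\to0$ shows that no index rule guarantees more than $L\lambda/(L-1+\lambda)$. $\square$
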